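\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Representation Theorem for Hysteresis with Vector Inputs and the Scope of Adaptive Estimation and Control with Play Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines which history dependent forces can be modeled by sums of generalized play kernels, when each kernel is driven by its own nonlinear scalar function of the state and is weighted by a state dependent multiplier. We consider forces on a compact convex subset of $\mathbb{R}^d$ that are bounded, continuous in time, and uniformly continuous in the supremum norm of the history. Such a force is a limit of these models, uniformly over all inputs and all times, if and only if the effect of changing its past depends on the later motion only through the set of states visited and the present state. A second version of the result, with constant multipliers and a memoryless term, extends Mayergoyz's representation theorem to every dimension in the sense of uniform approximation. For $d\geq2$ and $\alpha$-H\"older forces that satisfy the condition, the best worst case error with $\ell$ scalar hysteresis operators has exact order $(\log\ell)^{-\alpha/d}$. For matched forces and a measured state, one fixed gradient law with countably many such operators drives the mean square estimation and tracking errors to zero whenever the condition holds. Conversely, if a force on a fully actuated robot depends on the configuration history, can be approximately reset, and violates the condition, then a single smooth periodic motion defeats every gradient estimator built from play kernels.
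\end{abstract}

\section{Introduction}
\label{sec:intro}
Adaptive control of rigid manipulators rests on a fact of mechanics: the unknown inertial parameters enter the equations of motion linearly \cite{shv}. No comparable fact is available when the forces depend on the history of the motion. A linear parameterization must then be postulated, usually as a superposition of elementary hysteresis kernels. The theory of these superpositions is presented in \cite{kp,visintin,bs}, and their use in adaptive control with a scalar input is exemplified by \cite{tb}.

Dadashi, Bobade and Kurdila \cite{dbk} applied this idea to robots with several degrees of freedom, such as a flapping wing under unsteady aerodynamic loads. After feedback linearization the governing equations read
\begin{equation}
\dot X(t)=AX(t)+B\big(F+u(t)\big),
\label{eq:plant0}
\end{equation}
where $A$ is Hurwitz, $u$ is the control, and the force $F$ depends on the past of the motion. Their estimator and controller are derived for forces of the form
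\begin{equation}
(\mathcal{H}X)(t)\circ\mu=\sum_{i=1}^{\ell} b_i(X(t))\iint_\Delta\kappa_i\big(s,t,a_i(X)\big)\,\mu_i(s)\,ds .
\label{eq:model0}
\end{equation}
The $\kappa_i$ are generalized play kernels, the $a_i$ are nonlinear scalar functions that we call drivers, and the $\mu_i$ are unknown distributed parameters. In \cite{dbk} all terms share one driver. We allow a different driver in each term, which amounts to taking sums of their operators. The aim of \cite{dbk} is to learn how far classical adaptive robotics extends to history dependent systems. This depends on a question that is left open there: which forces can be described by Equation \ref{eq:model0}?

For a scalar input the answer is classical. Mayergoyz \cite{m86} showed that a rate independent nonlinearity is a Preisach operator exactly when it has the wiping-out property and congruent minor loops; see also \cite{brokate}. If the weights may depend on the present input, congruency is replaced by equality of vertical chords \cite{mf,ms}. Approximation of general continuous functions of the scalar memory is studied in \cite{ip}. For vector inputs, much of the literature proposes a model and then derives its properties. The vector model of \cite{mbook} uses linear drivers, and conditions for representation by that model are discussed in \cite{friedman}. Memory deletion and loop congruency for the model of \cite{dpc} are proved in \cite{lg}. Belbas \cite{belbas} introduced superpositions of relays with general switching surfaces and asked whether Mayergoyz's theorem has a counterpart for them. Forms of wiping-out are established in \cite{belbas,bk}, but we know of no converse.

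The purpose of this paper is to prove such a converse and to derive its consequences for Equation \ref{eq:plant0}. Throughout, forces are bounded, continuous in time, and uniformly continuous in the history, which ranges over a compact convex set. Theorem \ref{th:rep} shows that one identity, which compares four experiments, characterizes the uniform limits of the models in Equation \ref{eq:model0}. Rate independence and wiping-out follow from this identity and need not be assumed. The same theorem answers the question of Belbas for two-state relays, in the sense of uniform approximation and up to a memoryless term. Theorem \ref{th:rate} gives the exact order of approximation for H\"older forces in dimension at least two. Theorems \ref{th:est}--\ref{th:control} show that the identity is sufficient for mean square convergence of the gradient law. For configuration dependent forces that can be approximately reset, they show that it is also necessary.

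The scalar proof expands the output along an alternating list of past maxima and minima, and vector inputs have no such list. We use instead the order in which the motion last left the members of a finite family of balls. The combinatorial step is a M\"obius inversion of the kind used for random orderings by Falmagne \cite{falmagne} and Fiorini \cite{fiorini}. The main work is to reduce a continuous history to such an ordering with an error that does not grow with the number of balls, and then to read the ordering with continuous kernels.

\section{History Dependent Operators}
\label{sec:history}
\subsection{Forces and Models}
Let $\Omega\subset\mathbb{R}^d$ be compact and convex, with a fixed interior point $o$. A \emph{path} is a continuous map $x:[0,T]\to\Omega$, where the duration $T\geq0$ is arbitrary. Its \emph{trace} is the set $[x]:=x([0,T])$. We write $xy$ for $x$ followed by $y$, and $\bar x$ for $x$ run backwards. A \emph{loop} is a closed path, a \emph{pause} is a constant path, and a \emph{history} is a path that starts at $o$.

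A \emph{force} is a real function $F$ on the set of histories. It defines the causal operator whose output at time $t$ is $F(x|_{[0,t]})$. We call $F$ \emph{regular} if the following hypotheses hold.
\begin{enumerate}
\item[H1)] The norm $\|F\|:=\sup_x|F(x)|$ is finite.
\item[H2)] Let $\omega(r)$ be the supremum of $|F(x)-F(x')|$ over histories of equal duration with $\max_t|x(t)-x'(t)|\leq r$. Then $\omega(r)\to0$ as $r\to0$.
\item[H3)] The output $t\mapsto F(x|_{[0,t]})$ is continuous for every history $x$.
\end{enumerate}
Uniform limits of forces always refer to the norm in (H1).

Fix the triangle $\Delta:=\{\underline s\leq s_1\leq s_2\leq\overline s\}$ with $\underline s<\overline s$, and a ridge function $\gamma:\mathbb{R}\to\mathbb{R}$ that is bounded, Lipschitz, nondecreasing and not constant. For $s\in\Delta$ and piecewise linear $f$, the play $w$ is defined as follows. The value $w(0)$ is the projection of a given number $w^0(s)$ onto $[f(0)-s_2,f(0)-s_1]$. On a linear piece that begins at $t'$, the value $w(t)$ is the projection of $w(t')$ onto $[f(t)-s_2,f(t)-s_1]$. The map $f\mapsto w$ is nonexpansive in the supremum norm and so extends to continuous $f$ \cite{bs}. The kernel of \cite{dbk} is $\kappa(s,t,f):=\gamma(w(t))$. The recursion gives, for $t'\leq t$,
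\begin{equation}
\min\Big\{w(t'),\min_{[t',t]}f-s_1\Big\}\leq w(t)\leq\max\Big\{w(t'),\max_{[t',t]}f-s_2\Big\}.
\label{eq:playbound}
\end{equation}
For $t'=0$ this also holds with $w^0$ in place of $w(0)$. We need one more standard property, whose proof is recalled in Appendix A.

\begin{lemma}
\label{lem:play}
The map $w(t')\mapsto w(t)$ is the projection onto $[\max_{[t',t]}f-s_2,\ \min_{[t',t]}f-s_1]$ if this interval is nonempty. Otherwise it is constant.
\end{lemma}

A \emph{channel} consists of a continuous driver $a:\Omega\to\mathbb{R}$, a continuous multiplier $b:\Omega\to\mathbb{R}$, and a measurable initial state $w^0$. A \emph{model} with $\ell$ channels is a force
\begin{equation}
G(x)=\sum_{i=1}^\ell b_i(x(T))\iint_\Delta\kappa_i\big(s,T,a_i(x)\big)\mu_i(s)\,ds,\qquad\mu_i\in L^2(\Delta).
\label{eq:model}
\end{equation}
Every model is regular. Put $\Gamma_i(c):=\iint_\Delta\gamma(c-s_i)\,ds$ for $i=1,2$. Since $\Gamma_2$ is not constant, a suitable constant driver produces a nonzero constant output. Hence every continuous \emph{memoryless} force $x\mapsto b(x(T))$ is a model. The letters $C,c$, when used for positive constants, may depend on $\Omega,o,\Delta,\gamma$, but never on $F$.

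\subsection{Congruency and Wiping-Out}
Let $p,p'$ be histories with a common endpoint, and let $y,y'$ be paths that start there. Consider the identity
\begin{equation}
F(py)-F(p'y)=F(py')-F(p'y').
\label{eq:C}
\end{equation}
We study three conditions on $F$.
\begin{enumerate}
\item[(C)] Equation \ref{eq:C} holds whenever $[y]=[y']$ and $y,y'$ have the same endpoint.
\item[(C$^+$)] Equation \ref{eq:C} holds whenever $[y]=[y']$.
\item[(W)] $F(p\lambda y)=F(py)$ whenever $\lambda$ is a loop with $[\lambda]\subset[y]$.
\end{enumerate}
Condition (C) says that the effect of exchanging $p$ for $p'$ depends on the later motion only through its trace and its endpoint. Condition (W) is the wiping-out property.

\begin{lemma}
\label{lem:wipe}
A bounded force that satisfies (C) satisfies (W). A regular force that satisfies (W) has the following properties.
\begin{enumerate}
\item[(i)] $F(p\rho y)=F(p\rho'y)$ if $\rho,\rho'$ have the same ends and $[\rho]\cup[\rho']\subset[y]$.
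\item[(ii)] Inserting any finite number of loops of diameter at most $r$ at points of a history changes $F$ by at most $\omega(r)$ in total.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (C) to the histories $p\lambda,p$ and the paths $\lambda^ky,y$. For every $k$ we get
\[
F(p\lambda^{k+1}y)-F(p\lambda^ky)=F(p\lambda y)-F(py).
\]
A bounded arithmetic progression is constant, which proves (W). Two applications of (W) give $F(p\rho y)=F(p\rho'\bar\rho'\rho y)=F(p\rho'y)$, which is (i). By (W), inserting pauses does not change $F$. Comparing the inserted loops with pauses of the same durations gives (ii).
\end{proof}

Let us relate these conditions to the classical ones. Loops are congruent if, during the second traversal of any loop, the outputs that follow two different histories differ by a constant. This is a special case of (C$^+$). Conversely, let $[y]=[y']$ and $L=y\bar yy'\bar y'$. Condition (W) gives $F(pLy)=F(py)$ and $F(pLy\bar yy')=F(py')$, so congruency along $L$ yields Equation \ref{eq:C}. For bounded forces, (C$^+$) is therefore equivalent to wiping-out together with congruency. In the same way, (C) corresponds to wiping-out together with equal vertical chords.

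Any function of the trace $[x]$, such as a damage variable determined by the region explored so far, satisfies (C$^+$). The lag $\int_0^Te^{t-T}(x_1(t)-o_1)\,dt$ is regular, but it violates (W) because pauses change its value.

\section{Approximation of History Dependent Operators}
\label{sec:approx}
\subsection{Reduction to the Order of Last Visits}
Fix $0<\delta\leq1$ and a maximal $\delta$-separated set $V\subset\Omega$ that contains $o$. Every point of $\Omega$ is within $\delta$ of $V$, and $N:=|V|\leq C\delta^{-d}$. Two points of $V$ are \emph{neighbors} if their distance is at most $5\delta$. Connectedness of subsets of $V$ refers to this graph. For $S\subset V$, let $K(S)\subset\Omega$ be the union of $S$ and of all segments between neighbors in $S$.

For each $v\in V$ let $D_v$ be a closed ball about $v$ with radius in $[\delta,2\delta]$. Given a history $x$, put $S_0:=\{v:x(T)\in D_v\}$. This set is nonempty and has diameter at most $4\delta$. Let $v_1,\ldots,v_n$ be the remaining points whose balls meet $[x]$, and let $\tau_k$ be the last time at which $x$ lies in $D_{v_k}$. If these points can be numbered so that
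\[
T>\tau_1>\cdots>\tau_n>0,
\]
we say that $x$ has the \emph{record} $(S_0;v_1,\ldots,v_n)$. We then write $S_k:=S_0\cup\{v_1,\ldots,v_k\}$.

\begin{lemma}
\label{lem:record}
Let $F$ be regular and satisfy (W). There is a function $\Phi$ of the record, independent of the radii, such that every history with a record satisfies
\begin{equation}
|F(x)-\Phi(S_0;v_1,\ldots,v_n)|\leq3\omega(10\delta).
\label{eq:record}
\end{equation}
If (C) holds, there are functions $\beta_0,\beta$, bounded by $4\|F\|$ and independent of the radii, such that
\begin{equation}
\Phi(S_0;v_1,\ldots,v_n)=\beta_0(S_0)+\sum_{k=1}^n\beta(S_0,S_{k-1},v_k).
\label{eq:additive}
\end{equation}
If (C$^+$) holds, $\beta$ can be chosen independent of its first argument.
\end{lemma}
\begin{proof}
We make the following choices once and for all. For nonempty $S\subset V$, choose a point $z(S)\in S$. For connected $S$ and $z\in S$, choose a loop $\lambda(S,z)$ at $z$ with trace $K(S)$. If $v\notin S$ has a neighbor in $S$, choose a loop $\sigma(S,v)$, based at one such neighbor, whose trace is the union of the segments from $v$ to all its neighbors in $S$. This loop has diameter at most $10\delta$, and
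\begin{equation}
K(S\cup\{v\})=K(S)\cup[\sigma(S,v)].
\label{eq:star}
\end{equation}

\emph{Step 1: a polygonal history.} By appending a pause we may assume $T>0$. Choose a partition of $[0,T]$ that includes every $\tau_k$ and on whose intervals $x$ has oscillation at most $\delta$. Set $\xi(0)=o$, $\xi(\tau_k)=v_k$ and $\xi(T)=z(S_0)$. At any other node $t$, let $\xi(t)$ be a point of $V$ nearest to $x(t)$. Then $x(t)\in D_{\xi(t)}$ at every node. Consecutive values of $\xi$ are thus equal or neighbors, and the linear interpolant satisfies $|\xi-x|\leq3\delta$.

All node values lie in $S_n$, and those at nodes later than $\tau_k$ lie in $S_{k-1}$. In particular, the value at the first node after $\tau_k$ is a neighbor of $v_k$ in $S_{k-1}$. Hence every $S_k$ is connected. Cutting $\xi$ at these $n$ nodes gives
\[
\xi=\xi_n\xi_{n-1}\cdots\xi_0,\qquad[\xi_k]\subset K(S_k),
\]
where for $k\geq1$ the path $\xi_k$ ends at a neighbor of $v_k$ in $S_{k-1}$.

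\emph{Step 2: a standard history.} Write $\sigma_k:=\sigma(S_{k-1},v_k)$. Call a history \emph{standard} for the record if it has the form
\begin{equation}
\rho_n\sigma_n\,\rho_{n-1}\sigma_{n-1}\cdots\rho_1\sigma_1\,\rho_0\,\lambda(S_0,z(S_0)),\qquad[\rho_k]\subset K(S_k).
\label{eq:standard}
\end{equation}
By Equation \ref{eq:star}, the part that follows $\rho_k$ has trace exactly $K(S_k)$. Lemma \ref{lem:wipe}(i) shows that $F$ takes the same value on all standard histories for this record. We define $\Phi$ to be that value.

We turn $\xi$ into a standard history in three moves. First, we insert after each $\xi_k$, $k\geq1$, a loop $\sigma_k'$ with the same trace as $\sigma_k$, and we append $\lambda(S_0,z(S_0))$. This changes $F$ by at most $\omega(10\delta)$. The part that follows $\sigma_k'$ now has trace $K(S_{k-1})$.

Second, we insert after each $\sigma_k'$ a loop $\theta_k\bar\theta_k$, where $\theta_k$ runs inside $K(S_{k-1})$ to the base point of $\sigma_k$. These loops may be large, but by (W) they do not change $F$.

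Third, we insert $\sigma_k$ between $\theta_k$ and $\bar\theta_k$ for every $k$. This changes $F$ by at most $\omega(10\delta)$. The result is standard, with $\rho_k=\bar\theta_{k+1}\xi_k\sigma_k'\theta_k$, where undefined factors are omitted for $k=0$ and $k=n$. Since $|F(x)-F(\xi)|\leq\omega(3\delta)$, Equation \ref{eq:record} follows.

\emph{Step 3: additivity.} Put $z_k:=z(S_0)$ when working under (C), and $z_k:=z(S_k)$ when working under (C$^+$). Let $p_k$ be the part of the history in Equation \ref{eq:standard} up to the end of $\rho_k$. Define
\[
\Phi_k:=F\big(p_k\,\theta\,\lambda(S_k,z_k)\big),
\]
where $\theta$ is a connecting path in $K(S_k)$. By Lemma \ref{lem:wipe}(i), we may replace $\rho_k\theta$ here by any path in $K(S_k)$ with the same ends. Thus $\Phi_0=\Phi$, and $\Phi_n=W(S_n,z_n)$ for a function $W$ bounded by $\|F\|$. Moreover,
\[
\Phi_{k-1}-\Phi_k=F(p_ky)-F(p_ky'),\qquad
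y=\sigma_k\,\theta\,\lambda(S_{k-1},z_{k-1}),\quad y'=\theta'\lambda(S_k,z_k).
\]
The connecting paths $\theta$ in $K(S_{k-1})$ and $\theta'$ in $K(S_k)$ can be chosen to depend only on $(S_{k-1},v_k,z_{k-1},z_k)$. Both $y$ and $y'$ have trace $K(S_k)$, and under (C) they have the same endpoint. By Equation \ref{eq:C} the difference does not depend on $p_k$. It is therefore a function of $(S_0,S_{k-1},v_k)$ under (C), and of $(S_{k-1},v_k)$ under (C$^+$).

Extend $W$ by zero where it is undefined. Set $\beta_0:=W(S_0,z_0)$ and
\[
\beta:=\Phi_{k-1}-\Phi_k+W(S_k,z_k)-W(S_{k-1},z_{k-1}).
\]
These are functions of the stated arguments, and we set them to zero at arguments that never occur. Summation over $k$ gives Equation \ref{eq:additive}.
\end{proof}

\subsection{The Representation Theorem}
We can now prove the principal result.

\begin{theorem}
\label{th:rep}
Let $F$ be a regular force on $\Omega\subset\mathbb{R}^d$, $d\geq1$.
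\begin{enumerate}
\item[(a)] $F$ is a uniform limit of models if and only if it satisfies (C).
\item[(b)] $F$ is a uniform limit of forces, each the sum of a continuous memoryless force and a model with constant multipliers, if and only if it satisfies (C$^+$).
\item[(c)] $F$ is a uniform limit of polynomials in finitely many models if and only if it satisfies (W).
\end{enumerate}
Moreover, for each $0<\delta\leq1$ there is a list of at most $\exp(C\delta^{-d})$ channels, independent of $F$, with the following properties. Their drivers and multipliers are smooth, with supremum norms and Lipschitz constants at most $\exp(C\delta^{-d})$. If $F$ satisfies (C), there are constant functions $\mu_i$ with $|\mu_i|\leq\exp(C\delta^{-d})\|F\|$ for which the model $G$ satisfies
\begin{equation}
\|F-G\|\leq3\omega(10\delta)+C\delta\|F\|.
\label{eq:jackson}
\end{equation}
\end{theorem}
\begin{proof}
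We begin with necessity. By Lemma \ref{lem:play}, the difference between the values of a kernel after $py$ and after $p'y$ depends on $y$ only through the maximum and minimum of its driver on $[y]$. Hence each kernel satisfies (C$^+$), as does each memoryless force. Multiplication by $b(x(T))$ preserves (C). Models therefore satisfy (C) and (W), and products preserve (W). All three conditions are preserved by linear combinations and uniform limits. We prove sufficiency in three steps.

\emph{Step 1: separating the last visits.} Continuous kernels cannot order two events that are almost simultaneous, so we average over the radii. Let $M>N$ be prime, put $\eta:=\delta/M$, and label the points of $V$ by $i(v)\in\{1,\ldots,N\}$. For $\zeta\in\mathbb{Z}_M^2$ let $k_v\in\{0,\ldots,M-1\}$ be the residue of $\zeta_1+i(v)\zeta_2$. When $\zeta$ is uniform, the $k_v$ are uniform and pairwise independent; this is the usual construction of such variables \cite{joffe}. Give $D_v$ the radius $\delta+k_v\eta$. Choose a smooth function $\chi_v:\Omega\to[0,1]$, with Lipschitz constant at most $2/\eta$, that equals one on $D_v$ and vanishes at distance at least $\delta+(k_v+1)\eta$ from $v$.

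Fix a history $x$. Let $t_{v,k}$ be the last time at which $|x(t)-v|\leq\delta+k\eta$, or $-\infty$ if there is none. These times are nondecreasing in $k$, and by continuity $t_{v,k}<t_{v,k+1}$ whenever $0\leq t_{v,k}<T$. Call the pair $(v,k)$
\[
\text{\emph{active} if }t_{v,k}=T,\qquad
\text{\emph{unvisited} if }t_{v,k+1}=-\infty,\qquad
\text{\emph{passed} if }0<t_{v,k}<t_{v,k+1}<T.
\]
For each $v$, at most three values of $k$ fall in none of these classes. Indeed, such a value satisfies $t_{v,k}=-\infty<t_{v,k+1}$, or $t_{v,k}=0<T$, or $t_{v,k}<T=t_{v,k+1}$, and each case occurs at most once.

Say that $\zeta$ is \emph{good} for $x$ if every $(v,k_v)$ belongs to one of the classes and the intervals $[t_{v,k_v},t_{v,k_v+1}]$ of the passed pairs are disjoint. For fixed $v$, any time belongs to at most two of the intervals of passed pairs $(v,k)$. If two intervals meet, the left end of one lies in the other. For $v\neq v'$, at most $4M$ choices of $(k_v,k_{v'})$ therefore give intervals that meet. Consequently, for every history,
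\begin{equation}
\mathbb{P}(\zeta\text{ is not good})\leq\frac{3N}{M}+\binom N2\frac4M\leq\frac{3N^2}{M}.
\label{eq:bad}
\end{equation}
If $\zeta$ is good, then $x$ has a record, and $\chi_v(x(T))$ is one for $v\in S_0$ and zero otherwise. The functions
\[
b_Z:=\prod_{v\in Z}\chi_v\prod_{v\notin Z}(1-\chi_v),\qquad Z\subset V,
\]
form a partition of unity. For good $\zeta$, the value $b_Z(x(T))$ is the indicator of $Z=S_0$.

\emph{Step 2: reading the record.} For $v\in V$ and $J\subset V\setminus\{v\}$, define $R_{v,J}:=1$ if $v=v_k$ for some $k$ and $J\cap S_{k-1}=\emptyset$. Otherwise put $R_{v,J}:=0$. We construct a model that equals $R_{v,J}$ whenever $\zeta$ is good.

Since $\int_{\mathbb{R}}(\Gamma_1-\Gamma_2)=(\gamma(\infty)-\gamma(-\infty))\iint_\Delta(s_2-s_1)\,ds>0$, there is $s_0$ with $\Gamma_1(s_0)>\Gamma_2(s_0)$. Put $\Lambda:=\overline s-\underline s$ and $\chi_J:=1-\prod_{j\in J}(1-\chi_j)$. Take the initial state $w^0(s):=s_0-s_2$, and define
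\[
a:=s_0+\Lambda\big(\chi_v(1-\chi_J)-\chi_J\big),\qquad
g(x):=\frac{\iint_\Delta\kappa(s,T,a(x))\,ds-\Gamma_2(s_0)}{\Gamma_1(s_0)-\Gamma_2(s_0)} .
\]
The input $f=a(x)$ stays in $[s_0-\Lambda,s_0+\Lambda]$. By Equation \ref{eq:playbound}, the play stays in $[s_0-\Lambda-s_1,s_0+\Lambda-s_2]$. As $f-s_2\leq w\leq f-s_1$, it follows that
\begin{equation}
\begin{aligned}
f(t)=s_0+\Lambda&\implies w(t)=s_0+\Lambda-s_2\geq s_0-s_1,\\
f(t)=s_0-\Lambda&\implies w(t)=s_0-\Lambda-s_1\leq s_0-s_2.
\end{aligned}
\label{eq:sat}
\end{equation}

Let $\zeta$ be good. If $J$ meets $S_0$, then $f(T)=s_0-\Lambda$, so $g(x)$ equals a fixed constant $g^-$. If $J$ misses $S_0$ and $v\in S_0$, then $f(T)=s_0+\Lambda$, so $g(x)$ equals a fixed constant $g^+$. In both cases $R_{v,J}=0$. In the remaining case $f(T)=s_0$, and there are two possibilities.
\begin{itemize}
\item Suppose $R_{v,J}=1$, with $v=v_k$. Then $\chi_J(x(t))=0$ on $[\tau_k,T]$. Hence $f(\tau_k)=s_0+\Lambda$, and $f\geq s_0$ afterwards. Equations \ref{eq:playbound} and \ref{eq:sat} give $w(T)=s_0-s_1$, so $g(x)=1$.
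\item Suppose $R_{v,J}=0$. Either $v$ is unvisited and $f\leq s_0$ throughout, or $v=v_k$ and $v_i\in J$ for some $i<k$. In the latter case $f(\tau_i)=s_0-\Lambda$, and $f\leq s_0$ afterwards. Either way $w(T)=s_0-s_2$, so $g(x)=0$.
\end{itemize}
Thus the model
\[
r_{v,J}(x):=g(x)-\big(g^-\chi_J+g^+\chi_v(1-\chi_J)\big)(x(T))
\]
equals $R_{v,J}$ for good $\zeta$. It is the sum of a memoryless force and one channel with a constant multiplier. Also $\|r_{v,J}\|\leq C$ for all $\zeta$ and $M$.

\emph{Step 3: inversion and averaging.} Assume (C). With $U:=V\setminus\{v\}$, define
\[
\nu(Z,v,J):=\sum_{I\subset J}(-1)^{|J\setminus I|}\beta(Z,U\setminus I,v),\qquad J\subset U.
\]
M\"obius inversion gives $\beta(Z,S,v)=\sum_{J\subset U\setminus S}\nu(Z,v,J)$ for $S\subset U$. We also have $\sum_J|\nu(Z,v,J)|\leq4\cdot3^{N}\|F\|$. Consider the model
\begin{equation}
G_\zeta(x):=\sum_{Z\subset V}b_Z(x(T))\Big(\beta_0(Z)+\sum_{v,J}\nu(Z,v,J)\,r_{v,J}(x)\Big).
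\label{eq:Gzeta}
\end{equation}
It satisfies $\|G_\zeta\|\leq CN3^N\|F\|$. By Equation \ref{eq:additive}, $G_\zeta(x)=\Phi$ when $\zeta$ is good for $x$. For the average $G:=M^{-2}\sum_\zeta G_\zeta$, Equations \ref{eq:record} and \ref{eq:bad} give
\[
\|F-G\|\leq3\omega(10\delta)+CN^33^N\|F\|/M .
\]
A prime $M$ between $N^33^N/\delta$ and $4N^33^N/\delta$ yields Equation \ref{eq:jackson}. The model has at most $CM^2N4^N\leq\exp(C\delta^{-d})$ channels, and $F$ enters only through the numbers $\beta_0$ and $\nu$. The remaining bounds in the statement follow from the formulas above. Letting $\delta\to0$ proves (a).

Under (C$^+$) the coefficients $\nu$ do not depend on $Z$. Since $\sum_Zb_Z=1$, the multipliers $b_Z$ then occur only in the memoryless part of Equation \ref{eq:Gzeta}. This proves (b).

Finally, assume only (W). The record is determined by the binary numbers $R_{v,J}$ and the indicators of $Z=S_0$. Hence $\Phi$ is a polynomial in these numbers, with coefficients independent of $\zeta$ and $M$. Let $G_\zeta$ be the same polynomial in the models $r_{v,J}$ and $b_Z$. It is bounded independently of $\zeta$ and $M$, and it equals $\Phi$ for good $\zeta$. Averaging over $\zeta$, and letting first $M\to\infty$ and then $\delta\to0$, proves (c).
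\end{proof}

To connect part (b) with relays, write
\begin{equation}
\gamma(w)=\gamma(-\infty)+\int_{\mathbb{R}}1_{\{w>\upsilon\}}\,d\gamma(\upsilon).
\label{eq:layer}
\end{equation}
The indicator is a two-state relay that switches on the surfaces $a=s_1+\upsilon$ and $a=s_2+\upsilon$. Conversely, every two-state relay of \cite{belbas,bk} satisfies (C$^+$), because a path either leaves its state untouched or determines it, and the trace decides which. So a regular force is a uniform limit of superpositions of such relays and memoryless terms exactly when it has wiping-out and congruent loops.

\subsection{Rates of Approximation}
The number of channels in Theorem \ref{th:rep} is exponential in $\delta^{-d}$. This is unavoidable for $d\geq2$, even if the channels are tailored to the force and the parameters $\mu_i$ are not discretized. For $0<\alpha\leq1$, let $\mathcal{F}^\alpha$ be the set of regular forces that satisfy (C), $\|F\|\leq1$ and $\omega(r)\leq r^\alpha$. Let $\mathcal{M}_\ell$ be the set of all models with $\ell$ channels.

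\begin{theorem}
\label{th:rate}
Let $d\geq2$ and $0<\alpha\leq1$. For all $\ell\geq2$,
\[
c(\log\ell)^{-\alpha/d}\leq\sup_{F\in\mathcal{F}^\alpha}\ \inf_{G\in\mathcal{M}_\ell}\|F-G\|\leq C(\log\ell)^{-\alpha/d}.
\]
\end{theorem}
\begin{proof}
For large $\ell$ the upper bound is Equation \ref{eq:jackson} with $\delta$ a suitable multiple of $(\log\ell)^{-1/d}$. For bounded $\ell$ we take $G=0$. The lower bound is obtained by counting sign patterns.

\emph{Step 1: test histories.} Assume $o=0$ and $[0,r_0]^d\subset\Omega$, with $r_0\leq1$. For an integer $j\geq1$, consider the grid of spacing $h:=r_0/(2j)$ in this cube. It has $Q\leq Cj^d$ edges. The \emph{spine} consists of the edges on the last coordinate axis and of all edges in the layers where the last coordinate is an even multiple of $h$. The \emph{teeth} are the other edges that lead from an even layer up to the next layer. There are $N\geq j^d$ teeth, because $d\geq2$. The upper end of each tooth is at distance at least $h$ from the spine and from the other teeth.

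Let $I$ range over the sets of $\lfloor N/2\rfloor$ teeth. Their number $n$ satisfies $2^N/(N+1)\leq n<2^Q$. Let $K_I$ be the union of the spine and the teeth in $I$. This set is connected, so there is a closed walk $x_I$ from $o$, along grid edges and at unit speed, with trace $K_I$.

\emph{Step 2: forces with arbitrary signs.} Let $d_H$ denote Hausdorff distance, and define
\[
\psi_I(Y):=\big(h/2-d_H(Y,K_I)\big)_+^\alpha,\qquad g_I(x):=\max_{0\leq t\leq T}\psi_I\big(x([t,T])\big).
\]
The force $g_I$ is regular, with modulus at most $r^\alpha$. We claim that it satisfies (C$^+$). The distance $d_H(Y,K_I)$ is the maximum of a nondecreasing and a nonincreasing function of the set $Y$. Hence $\psi_I(Y')\geq\min\{\psi_I(Y),\psi_I(Y'')\}$ for $Y\subset Y'\subset Y''$. For $x=py$, let $m_1$ and $m_2$ be the maxima over the times in $p$ and in $y$. The inequality shows that $\min\{m_1,m_2\}=\psi_I([y])$, and so
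\[
g_I(py)=m_1+m_2-\psi_I([y]).
\]
Here $m_1$ depends only on $p$ and $[y]$, and the other terms do not depend on $p$. This proves the claim.

At most one $g_I$ is nonzero on a given history. Indeed, the sets $x([t,T])$ are nested. If $Y\subset Y'$, $\psi_I(Y)>0$ and $\psi_J(Y')>0$, then every point of $K_I$ is at distance less than $h$ from $K_J$. This forces $I\subset J$, and hence $I=J$.

For every choice of signs $\epsilon_I$, the force $F=\frac12\sum_I\epsilon_Ig_I$ therefore belongs to $\mathcal{F}^\alpha$, and $F(x_I)=\frac12\epsilon_I(h/2)^\alpha$. If the supremum in the theorem is less than $\frac12(h/2)^\alpha$, the vectors $(G(x_I))_I$ with $G\in\mathcal{M}_\ell$ must meet all $2^n$ open orthants of $\mathbb{R}^n$.

\emph{Step 3: sign patterns of models.} For a set $H$ of edges, let $U_H\subset\mathbb{R}^n$ be the space of vectors whose entry $I$ depends only on the last directed edge of $x_I$ outside $H$, or on the absence of such an edge. It contains the constant vectors and has dimension at most $2Q+1$. For one channel and fixed $s$ and $\upsilon$, take
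\[
H=\big\{e:\ \max_ea\leq s_2+\upsilon,\ \ \min_ea>s_1+\upsilon\big\}.
\]
By Lemma \ref{lem:play}, traversing an edge of $H$ preserves $1_{\{w>\upsilon\}}$. Traversing any other edge sets this indicator to a value that depends only on the directed edge. The vector of its final values on the walks $x_I$ thus lies in $U_H$.

As $s$ and $\upsilon$ vary, one driver produces at most $(Q+1)^2$ sets $H$. All the walks end at $o$, so the multipliers act as constants. By Equation \ref{eq:layer}, the vector $(G(x_I))_I$ lies in a sum of $k:=\ell(Q+1)^2$ spaces $U_H$. There are at most $2^{Qk}$ such sums. A subspace of $\mathbb{R}^n$ of dimension at most $D$ meets at most $(n+1)^D$ open orthants \cite{cover}. Therefore $2^n\leq2^{Qk}(n+1)^{k(2Q+1)}$. Using $n+1\leq2^Q$, we obtain
\[
2^N/(N+1)\leq n\leq2\ell(Q+1)^4 .
\]
This is false for $j=\lceil C(\log\ell)^{1/d}\rceil$ with $C$ large. For that $j$ the supremum is at least $\frac12(h/2)^\alpha$.
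\end{proof}

\section{Online Identification}
\label{sec:ident}
We now return to the plant
\begin{equation}
\dot X(t)=AX(t)+B\big(F(x|_{[0,t]})+u(t)\big),\qquad x(t)=\pi(X(t)).
\label{eq:plant}
\end{equation}
The state $X(t)\in\mathbb{R}^m$ is measured, $A$ is Hurwitz, and $\pi:\mathbb{R}^m\to\Omega$ is a known Lipschitz map with $\pi(X(0))=o$. For example, $\pi$ may saturate some coordinates of the state. The force is now vector valued, and the conditions of Section \ref{sec:history} are understood componentwise. Constants may also depend on $A$, $B$ and $\pi$.

A \emph{scheme} is a countable family of channels with continuous drivers $a_i$ and continuous vector multipliers $b_i$, all defined on $\mathbb{R}^m$, such that $\sum_i\sup|b_i|^2<\infty$. Its parameter space is $P:=\ell^2(\mathbb{N};L^2(\Delta))$. Equation \ref{eq:model0}, summed over all $i$, defines operators $(\mathcal{H}X)(t)$ on $P$ that are uniformly bounded and continuous in $t$. Let $\mathcal{P}>0$ solve $A^T\mathcal{P}+\mathcal{P}A=-I$. We use the state estimator of \cite{dbk} with the Lyapunov weighted gradient law from their control design:
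\begin{equation}
\dot{\hat X}=A\hat X+B\big((\mathcal{H}X)(t)\circ\hat\mu+u\big),\qquad
\dot{\hat\mu}=\big((\mathcal{H}X)(t)\big)^*B^T\mathcal{P}E,\qquad\hat\mu(0)=0.
\label{eq:estimator}
\end{equation}
Here $E:=X-\hat X$, so that
\begin{equation}
\dot E=AE+B\big(F(x|_{[0,t]})-(\mathcal{H}X)(t)\circ\hat\mu\big).
\label{eq:error}
\end{equation}
Along a given motion $X$ on $[0,\infty)$, the equations for $(E,\hat\mu)$ are linear with bounded continuous coefficients. They have a unique global solution.

\subsection{A Universal Estimator}
\begin{theorem}
\label{th:est}
There is a scheme $\mathcal{H}^\star$, independent of $F$, with the following property. If $F$ is regular and satisfies (C), then along every motion of the plant and for every $T\geq3$,
\begin{equation}
\frac1T\int_0^T|E|^2dt\leq C\Big(\omega(C\delta_T)^2+\delta_T^2\|F\|^2+\frac{|E(0)|^2}{T}\Big),\qquad\delta_T:=(\log T)^{-1/d}.
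\label{eq:ms}
\end{equation}
\end{theorem}
\begin{proof}
For each $j\geq0$ and each component of the force, take the channels of Theorem \ref{th:rep} with $\delta=2^{-j}$ and compose them with $\pi$. Scale their multipliers by $\exp(-C_12^{dj})$. If $C_1$ is large, these channels together form a scheme $\mathcal{H}^\star$, and $X\mapsto\mathcal{H}^\star X$ is globally Lipschitz in the supremum norm.

For each $j$, Theorem \ref{th:rep} provides $\mu^j\in P$ with $\|\mu^j\|_P^2\leq\exp(C_22^{dj})\|F\|^2$ such that, along every motion,
\[
\big|F(x|_{[0,t]})-(\mathcal{H}^\star X)(t)\circ\mu^j\big|\leq\varepsilon_j:=C\big(\omega(10\cdot2^{-j})+2^{-j}\|F\|\big).
\]
The rest is the standard Lyapunov argument \cite{is}. The function $\mathcal{V}:=\frac12E^T\mathcal{P}E+\frac12\|\mu^j-\hat\mu\|_P^2$ satisfies
\begin{equation}
\dot{\mathcal{V}}\leq-\tfrac12|E|^2+\|\mathcal{P}B\|\varepsilon_j|E|\leq-\tfrac14|E|^2+\|\mathcal{P}B\|^2\varepsilon_j^2 .
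\label{eq:lyap}
\end{equation}
Integrate over $[0,T]$ and take the largest $j$ with $C_22^{dj}\leq\frac12\log T$. Then $2^{-j}\leq C\delta_T$ and $\|\mu^j\|_P^2/T\leq T^{-1/2}\|F\|^2\leq C\delta_T^2\|F\|^2$, which gives Equation \ref{eq:ms}. If no such $j$ exists, then $\delta_T$ is bounded below, and the same computation with the zero parameter in place of $\mu^j$ suffices.
\end{proof}

\subsection{Necessity of the Congruency Condition}
A force that no fixed model approximates might still be followed by a changing estimate $\hat\mu(t)$. We next exclude this for the fully actuated robot
\begin{equation}
X=\begin{bmatrix}q\\\dot q\end{bmatrix}\in\mathbb{R}^{2d},\qquad
A=\begin{bmatrix}0&I\\-G_0&-G_1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\I\end{bmatrix},\qquad X(0)=\begin{bmatrix}o\\0\end{bmatrix},
\label{eq:robot}
\end{equation}
where $\pi(X)$ is the point of $\Omega$ nearest to $q$.

A violation of (C) that can occur only once has no effect on long time averages, so a further hypothesis is needed. We call $F$ \emph{resettable} if for every $\varepsilon>0$ there is a loop $\rho$ at $o$ such that
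\begin{equation}
|F(\lambda\rho x)-F(x)|\leq\varepsilon\quad\text{for all loops $\lambda$ at $o$ and all histories $x$.}
\label{eq:reset}
\end{equation}
The lag of Section \ref{sec:history} is reset by a long pause. If $F$ satisfies (W) and $\rho$ is a loop that fills $\Omega$, then $x\mapsto F(\rho x)$ is resettable.

\begin{theorem}
\label{th:converse}
Consider the robot in Equation \ref{eq:robot}, and let $F$ be regular and resettable. If $F$ violates (C), there is a smooth periodic motion $q$ in $\Omega$ along which the estimator of every scheme satisfies
\begin{equation}
\liminf_{T\to\infty}\frac1T\int_0^T|E|^2dt>0 .
\label{eq:floor}
\end{equation}
The drivers and multipliers of the scheme may depend on both $q$ and $\dot q$.
\end{theorem}
\begin{proof}
Take $p,p',y,y'$ for which a component $F_*$ of $F$ violates (C). Put
\[
(x_1,x_2,x_3,x_4):=(py,\,p'y,\,py',\,p'y'),\qquad(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4):=(1,-1,-1,1).
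\]
Let $x_i^t$ be $x_i$ followed by a pause of duration $t$. By (H3), after exchanging $p$ and $p'$ if necessary, there are $t_0,\vartheta>0$ such that $\sum_i\epsilon_iF_*(x_i^t)\geq\vartheta$ for $0\leq t\leq t_0$. Choose $\rho$ as in Equation \ref{eq:reset} with $\varepsilon=\vartheta/16$, and form the loops
\[
L_i:=\rho\,x_i^{t_0}\,\bar x_i,\qquad L:=L_1L_2L_3L_4 .
\]
Consider the motion that repeats the loop $LL_1LL_2LL_3LL_4$ forever. Fix one period $\mathcal{I}$, and let $t_i\in\mathcal{I}$ be the time at which $x_i$ ends in the separately displayed copy of $L_i$. For $0\leq t\leq t_0$, the history up to time $t_i+t$ is
\begin{equation}
\lambda_i\,L\,\rho\,x_i^t,
\label{eq:window}
\end{equation}
where $\lambda_i$ is a loop made of copies of $L_1,\ldots,L_4$.

Choose $\eta>0$ with $\omega(2\eta)\leq\varepsilon$. Replace $\rho,p,p',y,y'$, at every occurrence and in either direction, by the smooth approximations of Appendix B. They have the same durations and ends as the original paths, lie within $2\eta$ of them, and are constant near their ends. In addition, the approximations of $y$ and $y'$ have the same trace in the phase space $(q,\dot q)$. Let $q$ be the resulting smooth periodic motion. It is produced by the continuous input $u=\ddot q+G_1\dot q+G_0q-F$. By Equation \ref{eq:reset} and (H2),
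\begin{equation}
\sum_i\epsilon_iF_*(q|_{[0,t_i+t]})\geq\vartheta-8\varepsilon=\vartheta/2,\qquad0\leq t\leq t_0 .
\label{eq:gap}
\end{equation}

Now fix a scheme and $\mu\in P$. On a ball in phase space that contains the motion, each component of $\mathcal{H}X\circ\mu$ is a uniform limit of models. It therefore satisfies (C) and (W) for paths in phase space. By (W) we may delete $\lambda_i$ from the smoothed history in Equation \ref{eq:window}, since its phase trace lies in that of $L$. Condition (C), applied to the smoothed histories $L\rho p$ and $L\rho p'$, then gives
\begin{equation}
\sum_i\epsilon_i(\mathcal{H}X)(t_i+t)\circ\mu=0,\qquad0\leq t\leq t_0 .
\label{eq:null}
\end{equation}

We use this with $\mu$ equal to the value of $\hat\mu$ at the start of $\mathcal{I}$. In the rest of the proof, constants may depend on the motion and the scheme, but not on the period $\mathcal{I}$. The update law gives $\|\hat\mu-\mu\|_P\leq C\int_{\mathcal{I}}|E|$ on $\mathcal{I}$. Since $B^TB=I$, Equation \ref{eq:error} gives
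\[
F-\mathcal{H}X\circ\mu=B^T(\dot E-AE)+\mathcal{H}X\circ(\hat\mu-\mu).
\]
Evaluate this at $t_i+t$ and sum with the signs $\epsilon_i$. Then integrate against a fixed smooth probability density with compact support in $(0,t_0)$. By Equations \ref{eq:gap} and \ref{eq:null}, one component of the left side is at least $\vartheta/2$. After an integration by parts, the right side has norm at most $C\int_{\mathcal{I}}|E|$. By the Cauchy--Schwarz inequality, $\int_{\mathcal{I}}|E|^2$ is bounded below by the same positive number in every period.
\end{proof}

\section{Adaptive Control Synthesis}
\label{sec:control}
Let the reference satisfy $\dot X_d=AX_d+Br$ for a continuous input $r$, and let $E:=X-X_d$ now denote the tracking error. We apply the certainty equivalence law
\begin{equation}
u=r-(\mathcal{H}X)(t)\circ\hat\mu,\qquad\dot{\hat\mu}=\big((\mathcal{H}X)(t)\big)^*B^T\mathcal{P}E,\qquad\hat\mu(0)=0 .
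\label{eq:controller}
\end{equation}
This is the adaptive part of the controller in \cite{dbk}, without its sliding mode term. It uses no bound on $F$ or on its modulus of continuity.

\begin{theorem}
\label{th:control}
Let $F$ be regular.
\begin{enumerate}
\item[(a)] Suppose that $F$ satisfies (C), and take $\mathcal{H}=\mathcal{H}^\star$. For every continuous $r$ the closed loop has a solution. Every solution extends to $[0,\infty)$ and satisfies Equation \ref{eq:ms}.
\item[(b)] Suppose that the plant is the robot in Equation \ref{eq:robot} and that $F$ is resettable and violates (C). For every scheme there are a continuous reference input $r$, not necessarily bounded, and a closed loop solution that satisfies Equation \ref{eq:floor}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Substituting the integrated update law into Equation \ref{eq:plant} gives an integral equation for $X$ alone. Its integrand is causal, continuous in time, continuous in $X$ for the supremum norm, and bounded on bounded sets. Schauder's theorem gives a local solution, and it also continues any solution past the end of a compact interval. The tracking error obeys Equation \ref{eq:error}, so Equation \ref{eq:lyap} holds. This bounds $E$ and $\hat\mu$, and hence their derivatives, on bounded intervals. Solutions therefore extend to $[0,\infty)$, and the proof of Theorem \ref{th:est} applies unchanged.

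(b) Let $X$ and $u$ be the motion and input from Theorem \ref{th:converse}, and solve Equation \ref{eq:estimator} along this motion. Put $X_d:=\hat X$ and $r:=u+\mathcal{H}X\circ\hat\mu$. Then $\dot X_d=AX_d+Br$, and $(X,\hat\mu)$ solves the closed loop equations. Its tracking error is the estimation error in Equation \ref{eq:floor}.
\end{proof}

Theorems \ref{th:rep}, \ref{th:est}, \ref{th:converse} and \ref{th:control} together give the following equivalence.

\begin{corollary}
For the robot in Equation \ref{eq:robot} and a regular resettable force $F$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $F$ satisfies (C).
\item[(ii)] Each component of $F$ is a uniform limit of models.
\item[(iii)] For some scheme, the mean square estimation error tends to zero along every smooth periodic motion.
\item[(iv)] For some scheme, the mean square tracking error tends to zero for every continuous reference input and every closed loop solution.
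\end{enumerate}
When they hold, the scheme $\mathcal{H}^\star$ serves in both (iii) and (iv).
\end{corollary}

\section{Results and Conclusion}
Among regular forces, the uniform limits of play kernel models with nonlinear drivers are exactly those that satisfy the four-experiment identity (C). The stronger identity (C$^+$) gives a version of Mayergoyz's theorem in every dimension, and wiping-out alone characterizes the limits of polynomials in such models. For resettable forces that depend on the configuration history of a fully actuated robot, (C) also decides whether the gradient method converges in mean square. The modeling assumption of \cite{dbk} can thus be refuted by experiment before any driver, multiplier or ridge function is chosen.

Theorem \ref{th:rate} shows the cost of this generality. In dimension $d\geq2$, accuracy $\varepsilon$ over the H\"older class requires a number of channels whose logarithm has order $\varepsilon^{-d/\alpha}$. Small models therefore need structural knowledge beyond (C). We have not characterized the smaller class generated by linear drivers, and we make no claim of pointwise convergence of $E$ or of convergence of $\hat\mu$.

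\section*{Appendix A: The Transition Map of the Play}
We prove Lemma \ref{lem:play}. The composition of the projections onto two closed intervals is the projection onto their intersection if they meet, and it is constant otherwise. By induction the same holds for finitely many intervals.

For piecewise linear $f$, the map $w(t')\mapsto w(t)$ is the composition of the projections onto $[f(t_k)-s_2,f(t_k)-s_1]$, where $t_k$ runs through $t'$, the intermediate breakpoints, and $t$. The intersection of these intervals is the interval in the lemma. For continuous $f$, use piecewise linear interpolants whose nodes include $t'$, $t$, a point of maximum and a point of minimum. They all give the same interval, and the statement passes to the uniform limit.

\section*{Appendix B: Smooth Paths with Equal Traces in Phase Space}
Let $y,y'$ be paths with $[y]=[y']$, and let $\eta>0$. We construct smooth paths in $\Omega$ within $2\eta$ of them that have the same durations and ends, are constant near their ends, and have equal traces in phase space. The case $y=y'$ provides the approximation of a single path.

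If $[y]$ is a point there is nothing to do. Otherwise, partition both time intervals so that the oscillation on each subinterval is at most $\eta$. Since the traces agree, we can refine the partitions so that both paths take the same finite set $Y$ of values at their nodes. For each ordered pair of distinct points of $Y$ at distance at most $\eta$, fix a smooth move along the segment from the first to the second, constant near its ends.

On each subinterval, the new path first makes a round trip along every move that leaves the initial node value. It then moves to the next node value, makes all round trips from there, and waits until the subinterval ends. This is possible if the moves have a sufficiently short common duration. The new paths lie within $2\eta$ of the old ones. The phase trace of each is the union of $Y\times\{0\}$ and the phase traces of all the moves.

\begin{thebibliography}{99}
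\bibitem{belbas}
S.A. Belbas, {\em New Hysteresis Operators with Applications to Counterterrorism}, arXiv:math/0406285, 2004.

\bibitem{bk}
S.A. Belbas and Y.H. Kim, {\em A Hysteresis Model for Two-Dimensional Input Signals}, arXiv:0804.4248, 2008.

\bibitem{brokate}
M. Brokate, {\em Some Mathematical Properties of the Preisach Model for Hysteresis}, IEEE Trans. Magn., Vol. 25, 1989.

\bibitem{bs}
M. Brokate and J. Sprekels, {\em Hysteresis and Phase Transitions}, Springer, 1996.

\bibitem{cover}
T.M. Cover, {\em Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition}, IEEE Trans. Electronic Computers, Vol. EC-14, 1965.

\bibitem{dbk}
S. Dadashi, P. Bobade, and A.J. Kurdila, {\em Online Estimation and Adaptive Control for a Class of History Dependent Functional Differential Equations}, arXiv:1706.04251, 2017.

\bibitem{dpc}
E. Della Torre, E. Pinzaglia, and E. Cardelli, {\em Vector Modeling, Part I: Generalized Hysteresis Model}, Physica B, Vol. 372, 2006.

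\bibitem{falmagne}
J.-C. Falmagne, {\em A Representation Theorem for Finite Random Scale Systems}, J. Math. Psychology, Vol. 18, 1978.

\bibitem{fiorini}
S. Fiorini, {\em A Short Proof of a Theorem of Falmagne}, J. Math. Psychology, Vol. 48, 2004.

\bibitem{friedman}
G. Friedman, {\em Conditions for the Representation of Vector Hysteresis by the Vector Preisach Model}, J. Appl. Phys., Vol. 85, 1999.

\bibitem{is}
P. Ioannou and J. Sun, {\em Robust Adaptive Control}, Dover, 2012.

\bibitem{ip}
R.V. Iyer and R. Paige, {\em On the Representation of Hysteresis Operators of Preisach Type}, Physica B, Vol. 372, 2006.

\bibitem{joffe}
A. Joffe, {\em On a Set of Almost Deterministic $k$-Independent Random Variables}, Ann. Probab., Vol. 2, 1974.

\bibitem{kp}
M.A. Krasnosel'skii and A.V. Pokrovskii, {\em Systems with Hysteresis}, Springer, 1989.

\bibitem{lg}
K. L\"oschner-Greenberg, {\em Basic Mathematical Properties of a Vector Preisach Operator in Magnetic Hysteresis Modeling}, J. Phys.: Conf. Ser., 2008.

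\bibitem{ms}
T. Matsuo and M. Shimasaki, {\em Representation Theorems for Stop and Play Models with Input-Dependent Shape Functions}, IEEE Trans. Magn., Vol. 41, No. 5, 2005.

\bibitem{m86}
I.D. Mayergoyz, {\em Mathematical Models of Hysteresis}, Phys. Rev. Lett., Vol. 56, 1986.

\bibitem{mbook}
I.D. Mayergoyz, {\em Mathematical Models of Hysteresis}, Springer, 1991.

\bibitem{mf}
I.D. Mayergoyz and G. Friedman, {\em Generalized Preisach Model of Hysteresis}, IEEE Trans. Magn., Vol. 24, 1988.

\bibitem{shv}
M.W. Spong, S. Hutchinson, and M. Vidyasagar, {\em Robot Modeling and Control}, Wiley, 2005.

\bibitem{tb}
X. Tan and J.S. Baras, {\em Adaptive Identification and Control of Hysteresis in Smart Materials}, IEEE Trans. Automat. Control, Vol. 50, No. 6, 2005.

\bibitem{visintin}
A. Visintin, {\em Differential Models of Hysteresis}, Springer, 1994.
\end{thebibliography}
\end{document}
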